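# PRECONDITIONED SUBSPACE ITERATION WITH A DIFFERENT PRECONDITIONER FOR EACH RITZ VECTOR

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Preconditioned inverse iteration on an $s$-dimensional subspace increases no Ritz value if one preconditioner serves all columns. We ask what remains true if each Ritz vector has its own preconditioner, with contraction number $\gamma<1$ in the energy norm. For every $\gamma>0$ there are examples in which all Ritz values but the first increase, or the rank drops. The reciprocal Ritz values, however, always increase in the order of weak majorization. Once the error in their sum is less than $\lambda_s^{-1}-\lambda_{s+1}^{-1}$, it obeys exactly the sharp estimate for a single vector. This estimate is attained, and the threshold cannot be raised. If only the largest Ritz value is known to be less than $\lambda_{s+1}$, we give explicit one-step bounds for the same sum, also for block steepest descent. These bounds involve no gaps inside the block, and their factors tend to the optimal ones for a single vector.

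## 1. INTRODUCTION

Let $A\in\mathbf R^{n\times n}$ be symmetric positive definite, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $x_1,\dots,x_n$. We want to compute the $s$ smallest eigenvalues, $s<n$. The current approximation is an $s$-dimensional subspace $\mathcal V$ with orthonormal Ritz vectors $V=[v_1,\dots,v_s]$ and Ritz values $\theta_1\le\dots\le\theta_s$.

With $\Theta=\operatorname{diag}(\theta_j)$, the subspace form of preconditioned inverse iteration (SPINVIT) computes

$$\tilde V=V-B^{-1}(AV-V\Theta),\qquad \|I-B^{-1}A\|_A\le\gamma<1,\tag{1.1}$$

and then the Ritz values $\theta_1'\le\theta_2'\le\dots$ of $\operatorname{span}\tilde V$. Neymeyr [7] proved that $\tilde V$ has full rank and that each Ritz value satisfies the sharp estimate for the vector iteration (PINVIT). His proof treats an arbitrary combination $\tilde Vy$ as the result of a vector step. This is possible because the same matrix $B$ acts on all columns.

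Suppose instead that each system $A\hat v_j=\theta_jv_j$ is solved by a few conjugate gradient steps starting from $v_j$, or by a preconditioner adapted to $v_j$. Each energy error is still reduced by a factor $\gamma$, but no longer by a common contraction. The step then has the form

$$\tilde v_j=v_j-B_j^{-1}(Av_j-\theta_jv_j),\qquad \|I-B_j^{-1}A\|_A\le\gamma<1,\qquad j=1,\dots,s.\tag{1.2}$$

We call (1.2), followed by the Rayleigh–Ritz procedure, *columnwise preconditioned inverse iteration* (CPINVIT). Which part of the theory in [7] holds for it?

Preservation of the rank and monotonicity of $\theta_2,\dots,\theta_s$ both fail, however small $\gamma>0$ is. Even $\sum\theta_j$ may increase. The appropriate measure of the error turns out to be

$$\delta=\sum_{j=1}^s\Big(\frac1{\lambda_j}-\frac1{\theta_j}\Big),$$

whose value after the step we denote by $\delta'$. Let $g=\lambda_s^{-1}-\lambda_{s+1}^{-1}$. Our central result determines the largest possible $\delta'$ for each $\delta<g$. It is the same as for a single vector, and it implies

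$$\frac{\delta'}{g-\delta'}\le\Big(\gamma+(1-\gamma)\frac{\lambda_s}{\lambda_{s+1}}\Big)^2\frac{\delta}{g-\delta}.\tag{1.3}$$

For $s=1$, inequality (1.3) is the estimate of Knyazev and Neymeyr [3]. The sharp factor for preconditioned steepest descent is due to Neymeyr [8], after work of Samokish [12] and Ovtchinnikov [11]. Neymeyr and Zhou [9] extended it to blocks. The block estimates in [3, 7, 9] depend on ratios of consecutive eigenvalues and therefore deteriorate in clusters. Cluster robust estimates were given by Bramble, Pasciak and Knyazev [1], Ovtchinnikov [10], and Zhou and Neymeyr [14, 15]. Closest to ours are Ovtchinnikov's estimates for sums of Ritz value errors, which contain factors like the one in (1.3) together with additional terms; see the discussion in [15].

As far as we know, all these block analyses use one preconditioner for the whole block in each step, and the estimates of Section 3 are new even in that case. They concern the sum over the whole block. We do not study the faster convergence of the lowest Ritz values within it.

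Section 2 proves the majorization property and shows what fails. Section 3 splits the subspace into planes and derives the estimates for $\delta$; the central one is Theorem 3.4. Theorem 3.5 treats methods which keep $\mathcal V$ in the trial space, such as block steepest descent.

## 2. COLUMNWISE PRECONDITIONED INVERSE ITERATION (CPINVIT)

We write $M=A^{-1}$, $\mu_j=1/\lambda_j$ and $\eta_j=1/\theta_j$. The new trial space is called $\mathcal W$, and its reciprocal Ritz values are $\eta_1'\ge\eta_2'\ge\dots$. For $j>\dim\mathcal W$ we put $\eta_j'=0$ and $\theta_j'=\infty$. Thus $\delta'=\sum_{j\le s}(\mu_j-\eta_j')$. All terms of $\delta$ and $\delta'$ are nonnegative by the minmax principle.

For a subspace $\mathcal W$ with basis matrix $W$, let

$$S_{\mathcal W}=W(W^TAW)^{-1}W^T$$

be the Galerkin solution operator. It does not depend on the basis.

**Lemma 2.1.** *The matrix $S=S_{\mathcal W}$ vanishes on $\mathcal W^\perp$. Its eigenpairs in $\mathcal W$ are the reciprocal Ritz values with their Ritz vectors. For all $u,w\in\mathbf R^n$,*

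$$\big((M-S)u,(M-S)w\big)_A=u^T(M-S)w,\qquad \operatorname{dist}_A(Mu,\mathcal W)^2=u^T(M-S)u.\tag{2.1}$$

*In particular $0\le S\le M$.*

*Proof.* The first two statements follow by taking the Ritz vectors as a basis. Furthermore, $SAS=S$, and $Su$ is the $A$-orthogonal projection of $Mu$ onto $\mathcal W$. This gives (2.1). $\square$

We measure the residuals by

$$\rho_j=\operatorname{dist}_A(Mv_j,\mathcal V)=\|Mv_j-\eta_jv_j\|_A,\qquad \rho_j^2=v_j^TMv_j-\eta_j.$$

For $w_j=\eta_j\tilde v_j$, equation (1.2) becomes $w_j-Mv_j=(I-B_j^{-1}A)(\eta_jv_j-Mv_j)$. Hence

$$\|w_j-Mv_j\|_A\le\gamma\rho_j,\qquad j=1,\dots,s.\tag{2.2}$$

Conversely, by Lemma A.1, any vectors satisfying (2.2) result from (1.2) with symmetric positive definite $B_j$. Every space $\mathcal W$ containing the $\tilde v_j$ satisfies

$$\operatorname{dist}_A(Mv_j,\mathcal W)\le\gamma\rho_j,\qquad j=1,\dots,s.\tag{2.3}$$

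Most of our results need only the weaker condition

$$\sum_{j=1}^s\operatorname{dist}_A(Mv_j,\mathcal W)^2\le\gamma^2\sum_{j=1}^s\rho_j^2.\tag{2.4}$$

For example, columns treated with different accuracies $\gamma_j$ satisfy (2.4) with the weighted mean $\gamma^2=\sum\gamma_j^2\rho_j^2/\sum\rho_j^2$. Throughout the paper $0\le\gamma<1$.

**Theorem 2.2.** *If $\mathcal W$ satisfies (2.3), then*

$$\sum_{j=1}^k\eta_j'\ \ge\ \sum_{j=1}^k\eta_j+(1-\gamma^2)\sum_{j=1}^k\rho_j^2,\qquad k=1,\dots,s.\tag{2.5}$$

*For $k=s$, condition (2.4) suffices.*

*Proof.* By Ky Fan's maximum principle, the sum of the $k$ largest eigenvalues of $S_{\mathcal W}$ is at least $\sum_{j\le k}v_j^TS_{\mathcal W}v_j$. By (2.1),

$$v_j^TS_{\mathcal W}v_j=\eta_j+\rho_j^2-\operatorname{dist}_A(Mv_j,\mathcal W)^2.$$

Summation gives (2.5). $\square$

The case $k=1$ is Lemma 3.2 of Yserentant [13], which follows the analysis of D'yakonov and Orekhov [2].

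Suppose that CPINVIT is iterated with a fixed bound $\gamma$, and that any lost dimension is restored by arbitrary vectors. The partial sums in (2.5) are nondecreasing and bounded, so each $\eta_j$ converges and each $\rho_j$ tends to zero. Thus, from any initial subspace, every Ritz value converges to some eigenvalue.

The next theorem is a converse of Theorem 2.2.

**Theorem 2.3.** *Let $0<\gamma<1$, and let numbers $\eta_1\ge\dots\ge\eta_s>0$ and $\eta_1'\ge\dots\ge\eta_s'\ge0$ satisfy*

$$\gamma^2\sum_{j=1}^k\eta_j'>\sum_{j=1}^k\eta_j,\qquad k=1,\dots,s.\tag{2.6}$$

*Then, for some positive definite $A$ of order at most $2s$, there is a CPINVIT step which takes the reciprocal Ritz values $\eta_j$ to $\eta_j'$.*

*Proof.* Let $r$ be the number of positive $\eta_j'$, and put $D=\operatorname{diag}(\eta_1,\dots,\eta_s)$ and $D'=\operatorname{diag}(\eta_1',\dots,\eta_r')$. Choose $0<\omega<1$ so that $\omega\eta'$ weakly majorizes $\gamma^{-2}\eta$. Then $\omega\eta'$ majorizes some vector $\zeta$ with $\zeta_j\ge\gamma^{-2}\eta_j$ for all $j$ [5, 5.A.9]. By the Schur–Horn theorem [5, 9.B.2], there is an orthogonal $Q$ such that $Q^T\operatorname{diag}(\omega\eta')Q$ has the diagonal $\zeta$.

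Let $Z$ consist of the first $r$ rows of $\operatorname{diag}(\omega\eta')^{1/2}Q$. Then $ZZ^T=\omega D'$ and $|Ze_j|^2=\zeta_j$. Define

$$M=\begin{pmatrix}D&D^{1/2}Z^T\\ ZD^{1/2}&D'\end{pmatrix},\qquad v_j=\eta_j^{-1/2}M^{1/2}\begin{pmatrix}e_j\\0\end{pmatrix},\qquad w_j=M^{1/2}\begin{pmatrix}0\\Ze_j\end{pmatrix}.$$

The Schur complement of $D$ is $(1-\omega)D'$, so $M$ is positive definite. With $A=M^{-1}$ we have $V^TV=I$, $V^TAV=D^{-1}$ and $Mv_j=\eta_jv_j+w_j$. Therefore $\rho_j^2=\zeta_j$ and

$$\|w_j-Mv_j\|_A^2=\eta_j\le\gamma^2\rho_j^2,$$

which is (2.2). Since $Z$ has rank $r$, the last $r$ columns of $M^{1/2}$ form a basis $W$ of the span of the $w_j$. This basis satisfies $W^TAW=I$ and $W^TW=D'$. $\square$

For fixed $\gamma>0$, condition (2.6) holds as soon as $\eta_1'$ is large enough. Hence $\theta_2',\dots,\theta_s'$ can be arbitrarily large, and the rank can drop to one. Moreover, every tuple $\eta'$ whose partial sums strictly exceed those of $\eta$ satisfies (2.6) for some $\gamma<1$. Apart from cases of equality, weak majorization is therefore the exact relation between old and new Ritz values when $A$ and $\gamma$ are arbitrary.

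For SPINVIT, the condition $\theta_s<\lambda_{s+1}$ guarantees convergence to the wanted invariant subspace. This guarantee is lost as well.

**Theorem 2.4.** *Let $s\ge2$, $\lambda_s<\lambda_{s+1}<\lambda_n$ and $0<\gamma<1$. There is a subspace with $\theta_{s-1}<\theta_s<\lambda_{s+1}$ which one CPINVIT step maps to a subspace containing $x_{s+1}$. Further steps of the form (1.1) never remove this eigenvector.*

*Proof.* For small $\varphi>0$, let $u=x_{s+1}\cos\varphi+x_s\sin\varphi$. Its Rayleigh quotient $\theta$ lies in $(\lambda_s,\lambda_{s+1})$. Choose an orthonormal basis $w,\hat w$ of $\operatorname{span}\{x_{s-1},x_n\}$ with $w^TAw=\theta$.

In $\operatorname{span}\{x_1,\dots,x_{s-2},u,w\}$, the vectors $v_\pm=(w\pm u)/\sqrt2$ are Ritz vectors for the largest Ritz value $\theta$. Their residuals satisfy $2\rho_\pm^2\ge w^TMw-1/\theta$, and this bound has a positive limit as $\varphi\to0$. Put

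$$w_\pm=Mv_\pm\mp\frac{\mu_s\sin\varphi}{\sqrt2}\,x_s.$$

Then $w_+-w_-=\sqrt2\,\mu_{s+1}\cos\varphi\;x_{s+1}$. Fix $\varphi$ so small that $\|w_\pm-Mv_\pm\|_A<\gamma\rho_\pm$.

To separate the two Ritz values, replace $u$ by $(u+t\hat w)/\sqrt{1+t^2}$. The projection of $A$ onto the span of this vector and $w$ is

$$\theta I+t\,(\hat w^TAw)\begin{pmatrix}0&1\\1&0\end{pmatrix}+O(t^2),\qquad \hat w^TAw\ne0.$$

For small $t\neq0$ its eigenvalues are distinct and less than $\lambda_{s+1}$, and the Ritz vectors tend to $v_\pm$ as $t\to0$. By continuity, the same vectors $w_\pm$ still satisfy (2.2).

Finally, if $x_{s+1}=Vy$, then $(AV-V\Theta)y=0$, so (1.1) gives $\tilde Vy=x_{s+1}$. $\square$

## 3. CONVERGENCE ESTIMATES FOR THE SUM OF THE RECIPROCAL RITZ VALUES

In this section $\theta_s<\lambda_{s+1}$. We abbreviate

$$a=\mu_s,\qquad b=\mu_{s+1},\qquad g=a-b,\qquad z=\frac{\theta_s}{\lambda_{s+1}}=\frac b{\eta_s}<1.$$

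By (2.1), both sides of (2.4) are traces over $\mathcal V$. We may therefore replace the Ritz vectors by any orthonormal basis of $\mathcal V$. We use the principal vectors with respect to $\mathcal E=\operatorname{span}\{x_1,\dots,x_s\}$,

$$u_j=f_j\cos\varphi_j+h_j\sin\varphi_j,\qquad j=1,\dots,s.$$

Here the $f_j$ form an orthonormal basis of $\mathcal E$, and the $h_j$ belonging to angles $\varphi_j>0$ are orthonormal vectors in $\mathcal E^\perp$. All angles are less than $\pi/2$, because $\theta_s<\lambda_{s+1}$. Let $a_j=f_j^TMf_j\ge a$. For $\varphi_j>0$, let

$$\hat u_j=-f_j\sin\varphi_j+h_j\cos\varphi_j\in\mathcal V^\perp,\qquad b_j=h_j^TMh_j\le b.$$

For $\varphi_j=0$, put $h_j=\hat u_j=0$ and $b_j=b$.

The planes $\operatorname{span}\{f_j,h_j\}$ with $\varphi_j>0$ are mutually orthogonal. They need not be invariant, but the compression of $M$ to the $j$th plane is $\operatorname{diag}(a_j,b_j)$. We define

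$$d_j=(a_j-b_j)\sin^2\varphi_j,\qquad d=\sum_{j=1}^sd_j,\qquad t_j=\Big(\frac{\cos^2\varphi_j}{a_j}+\frac{\sin^2\varphi_j}{b_j}\Big)^{-1}=\frac{a_jb_j}{b_j+d_j}.\tag{3.1}$$

**Lemma 3.1.** *The quantities (3.1) satisfy*

(a) $\sum_j\rho_j^2=\delta-d$,

(b) $\eta_s\le t_j\le a_j$ *and* $\sum_j(a_j-t_j)\le\delta$,

(c) $d\le z\delta$.

*Proof.* We have $\sum a_j=\sum_{j\le s}\mu_j$ and $u_j^TMu_j=a_j-d_j$. The numbers $\tau_j=u_j^TS_{\mathcal V}u_j$ satisfy $\tau_j\ge\eta_s$ and $\sum\tau_j=\sum\eta_j$. Since $\sum\rho_j^2=\sum(u_j^TMu_j-\tau_j)$, part (a) follows.

Let $\varphi_j>0$, and compress the inequality $S_{\mathcal V}\le M$ to the $j$th plane. As $S_{\mathcal V}\hat u_j=0$, the result is $\tau_juu^T\le\operatorname{diag}(a_j,b_j)$ with $u=(\cos\varphi_j,\sin\varphi_j)^T$. This means $\tau_j\le t_j$. For $\varphi_j=0$ we have $\tau_j\le a_j=t_j$ directly. This proves (b).

By (3.1), $d_j=b_j(a_j-t_j)/t_j\le z(a_j-t_j)$. Summation gives (c). $\square$

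Parts (a) and (c) give $(1-z)\delta\le\sum\rho_j^2$, a trace form of the Temple–Lehmann bounds [4]. Together with Theorem 2.2, this yields the factor $\gamma^2+(1-\gamma^2)z$. To obtain the sharp factor, we must also count the trace of $S_{\mathcal W}$ in the directions $\hat u_j$. The next lemma does so, with a Lagrange multiplier $\nu$ for the constraint (2.4).

**Lemma 3.2.** *Let $\mathcal W$ satisfy (2.4). For every $\nu\ge1$ there is a number $\xi\in[0,\delta]$ such that*

$$\delta'\le\nu\gamma^2\delta+\nu(1-\gamma^2)d-(\nu-1)\xi,\tag{3.2}$$

$$\nu d\le\Big(\nu-1+\frac b{\max\{\eta_s,\,a-\xi\}}\Big)\xi.\tag{3.3}$$

*Proof.* Replacing $\mathcal W$ by the span of the projections $S_{\mathcal W}v_j$ preserves the distances in (2.4) and does not decrease $\delta'$. So we may assume $\dim\mathcal W\le s$. With $S=S_{\mathcal W}\ge0$, we then have

$$\delta'=\sum_ja_j-\operatorname{tr}S\le\sum_j\big(a_j-u_j^TSu_j-\hat u_j^TS\hat u_j\big).$$

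Put $\varepsilon_j=u_j^T(M-S)u_j\ge0$. By (2.4) and Lemma 3.1(a), $\sum\varepsilon_j\le\gamma^2(\delta-d)$.

For $\varphi_j>0$, apply Lemma A.2 to the compression of $S$ to the $j$th plane. It gives a number $q_j\in[t_j,a_j]$ with

$$a_j-u_j^TSu_j-\hat u_j^TS\hat u_j\le\nu(d_j+\varepsilon_j)-(\nu-1)(a_j-q_j),\qquad \nu d_j=\Big(\nu-1+\frac{b_j}{q_j}\Big)(a_j-q_j).$$

For $\varphi_j=0$, both relations hold with $q_j=a_j$.

Let $\xi=\sum(a_j-q_j)$. Lemma 3.1(b) shows $0\le\xi\le\delta$. Summing the first relation gives (3.2). Summing the second gives (3.3), since $b_j\le b$, $q_j\ge t_j\ge\eta_s$ and $q_j\ge a_j-\xi\ge a-\xi$. $\square$

A fixed choice of $\nu$ leads to our first estimate.

**Theorem 3.3.** *If $\theta_s<\lambda_{s+1}$ and $\mathcal W$ satisfies (2.4), then*

$$\delta'\le\Big(\gamma+(1-\gamma)\frac{\theta_s}{\lambda_{s+1}}\Big)^2\delta.\tag{3.4}$$

*Proof.* We may assume $\gamma>0$, since the case $\gamma=0$ follows by taking a limit. Let $\sigma=\gamma+(1-\gamma)z$ and $\nu=\sigma/\gamma$. Then $\nu-1=(1-\gamma)z/\gamma$ and $\nu-1+z=z/\gamma$. From (3.3) we get $\xi\ge\sigma d/z$. Now (3.2) and Lemma 3.1(c) give

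$$\delta'\le\sigma\gamma\delta+\frac{\sigma d}{\gamma}\big((1-\gamma^2)-(1-\gamma)\big)=\sigma\big(\gamma\delta+(1-\gamma)d\big)\le\sigma^2\delta.\qquad\square$$

For a common preconditioner, $\theta_s$ does not increase [7, Theorem 3.2], so (3.4) can be iterated. For CPINVIT the hypothesis may be lost, as Theorem 2.4 shows. The stronger condition $\delta<g$ is preserved by Theorem 2.2, and under it we can determine the exact worst case.

For $0\le\delta<g$, define angles in $[0,\pi/2)$ by

$$\sin^2\alpha=\frac\delta g,\qquad \tan\beta=\frac{\lambda_s}{\lambda_{s+1}}\tan\alpha,\qquad \psi=\beta+\arcsin\big(\gamma\sin(\alpha-\beta)\big).\tag{3.5}$$

These angles describe the poorest convergence of PINVIT in the proof of [7, Lemma 2.2]. In the notation of that paper, $a-g\sin^2\psi=1/\lambda_{s,s+1}(\lambda,\gamma)$ for $1/\lambda=a-\delta$.

**Theorem 3.4.** *Let $\delta<g=\lambda_s^{-1}-\lambda_{s+1}^{-1}$, and let $\mathcal W$ satisfy (2.4); for instance, let it result from CPINVIT. Then $\dim\mathcal W\ge s$,*

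$$\delta'\le g\sin^2\psi,\tag{3.6}$$

*and (1.3) holds. For every $A$ with $\lambda_s<\lambda_{s+1}$, every $\gamma\in[0,1)$ and every $\delta\in[0,g)$, there is a step of the form (1.1) which attains (3.6). For $\delta=g$ the iteration can be stationary.*

*Proof.* Since $\eta_s\ge a-\delta>b$, the preceding lemmas apply. If $\delta=0$, then $\delta'=0$ by Theorem 2.2. The bound for $\gamma=0$ follows by taking a limit. So let $\delta>0$ and $\gamma>0$.

We first evaluate Lemma A.2 in the extremal plane. Take $C=\operatorname{diag}(\sqrt a,\sqrt b)$ and $u=(\cos\varphi,\sin\varphi)^T$ with $\tan\varphi=\sqrt{b/a}\,\tan\alpha$. The quantities $t$ and $d$ of that lemma then have the values

$$t_*=a-\delta,\qquad d_*=\frac{b\delta}{a-\delta}.$$

The vectors $C^{-1}u$ and $Cu$ have the polar angles $\alpha$ and $\beta$, the squared lengths $1/t_*$ and $a-d_*$, and the inner product $1$. Therefore

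$$|Cu|^2\sin^2(\alpha-\beta)=a-d_*-t_*=\delta-d_*.$$

The vector $y$ in Lemma A.2 has the slope $\frac{a+p}{b+p}\tan\beta$, where $p=(\nu-1)q$. As $\nu$ runs from $1$ to $\infty$, $p$ passes continuously from $0$ to $\infty$, so the polar angle of $y$ passes from $\alpha$ to $\beta$. Choose $\nu_*>1$ for which this angle is $\psi$, and let $q_*$ be the corresponding value of $q$. For $S=Cyy^TC$ we have

$$a-\operatorname{tr}S=g\sin^2\psi,\qquad \varepsilon=|Cu|^2\sin^2(\psi-\beta)=\gamma^2(\delta-d_*).\tag{3.7}$$

Put $\xi_*=a-q_*\in(0,\delta]$ and $c=b\xi_*/(a-\xi_*)$. Then $c<\xi_*$, because $\delta<g$. Equation (A.1) reads

$$\nu_*d_*=(\nu_*-1)\xi_*+c.\tag{3.8}$$

Equality in (A.2), combined with (3.7) and (3.8), gives $g\sin^2\psi=F(\nu_*)$, where

$$F(\nu)=\gamma^2\delta+(1-\gamma^2)c+\gamma^2(\nu-1)(\delta-\xi_*).$$

Here $\xi_*$ and $c$ are fixed, so $F$ is nondecreasing.

We now return to the given subspace and choose the multiplier according to its value of $d$. Lemma 3.1(c) and $\eta_s\ge a-\delta$ show $d\le d_*$. If $d\le c$, then (3.2) with $\nu=1$ gives $\delta'\le F(1)\le F(\nu_*)$.

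Suppose that $c<d\le d_*$. By (3.8), $\nu_*(\xi_*-d_*)=\xi_*-c>0$. Hence

$$\nu=\frac{\xi_*-c}{\xi_*-d}$$

lies in $(1,\nu_*]$. Let $\xi$ be the number which Lemma 3.2 provides for this $\nu$. By the definition of $\nu$ and by (3.3),

$$(\nu-1)\xi_*+\frac{b\xi_*}{a-\xi_*}=\nu d\le(\nu-1)\xi+\frac{b\xi}{a-\xi}.$$

The last expression is strictly increasing in $\xi\in[0,a)$, so $\xi\ge\xi_*$. Inserting this in (3.2) yields

$$\delta'\le\nu\gamma^2\delta+(1-\gamma^2)\big((\nu-1)\xi_*+c\big)-(\nu-1)\xi_*=F(\nu)\le F(\nu_*).$$

This proves (3.6). If $\dim\mathcal W$ were less than $s$, we would have $\delta'\ge\mu_s>g$, a contradiction.

Next, the equation $\sin(\psi-\beta)=\gamma\sin(\alpha-\beta)$ can be written as

$$\cos\psi\,(\tan\psi-\tan\beta)=\gamma\cos\alpha\,(\tan\alpha-\tan\beta).$$

Since $\psi\le\alpha$, it follows that $\tan\psi\le\gamma\tan\alpha+(1-\gamma)\tan\beta$. Squaring gives (1.3).

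To attain (3.6), identify $\mathbf R^2$ with $\operatorname{span}\{x_s,x_{s+1}\}$, on which $M=C^2$. Take $v_j=x_j$ for $j<s$ and $v_s=u$. This subspace has the error $\delta$, and its only possibly nonzero residual is given by $\rho_s^2=\delta-d_*$. Let $y=(\cos\psi,\sin\psi)^T$ and $w_s=Cyy^TCu$. The identities (3.7) hold also for $\gamma=0$ or $\delta=0$. They show that $\|w_s-Mv_s\|_A=\gamma\rho_s$ and that $w_s$ has the reciprocal Rayleigh quotient $a-g\sin^2\psi$. The preconditioner which produces $w_s$ leaves the other columns unchanged, so it can be used for all of them.

Finally, $\operatorname{span}\{x_1,\dots,x_{s-1},x_{s+1}\}$ is stationary and has $\delta=g$. $\square$

Convergence of $\delta$ implies convergence of the Ritz values and of the subspace. Indeed, $\theta_j-\lambda_j\le\lambda_j\theta_j\delta$, and $g\sum\sin^2\varphi_j\le d\le z\delta$ by (3.1) and Lemma 3.1.

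**3.1. Keeping the old subspace.** Block steepest descent uses the trial space

$$\mathcal W=\mathcal V+\operatorname{span}\{B_j^{-1}(Av_j-\theta_jv_j):\ j=1,\dots,s\}$$

and retains its first $s$ Ritz vectors. The locally optimal block conjugate gradient method (LOBPCG) uses a larger space. In both cases (2.3) holds as soon as some multiple of each $B_j$ satisfies the bound in (1.2). Since $\mathcal W\supseteq\mathcal V$, no Ritz value can increase. The next theorem can therefore be iterated, and it restores the convergence guarantee lost in Theorem 2.4.

**Theorem 3.5.** *Let $\theta_s<\lambda_{s+1}$, and let $\mathcal W\supseteq\mathcal V$ satisfy (2.4). Then*

$$\delta'\le\Big(\frac{1-\kappa}{1+\kappa}\Big)^2\delta,\qquad \kappa=\frac{1-\gamma}{1+\gamma}\,(1-z),\tag{3.9}$$

*with $z=\theta_s/\lambda_{s+1}$. If (2.3) holds, then $z$ may be replaced by the smaller number $(\mu_{s+1}-\mu_n)/(\eta_s-\mu_n)$.*

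*Proof.* We reduce the claim to Kantorovich's inequality, the classical tool for steepest descent with one vector (cf. [11, 12]). If $d=0$, then $\mathcal V=\mathcal E$ and $\delta=\delta'=0$. So let $d>0$.

For real $\omega$, the vectors $y_j=u_j-\omega\tan\varphi_j\,\hat u_j$ are mutually orthogonal. They satisfy $|y_j|\ge1$ and $y_j^T(a_jI-M)y_j=(1-\omega)^2d_j$. Ky Fan's principle and (2.1) give

$$\delta'\le\sum_j\frac{y_j^T(a_jI-S_{\mathcal W})y_j}{|y_j|^2}\le(1-\omega)^2d+\sum_j\operatorname{dist}_A(My_j,\mathcal W)^2.\tag{3.10}$$

Equip $\mathbf R^{n\times s}$ with the inner product $\langle X,Y\rangle=\operatorname{tr}X^TAY$ and its norm $\|\cdot\|$. Let $U$ and $T$ have the columns $(M-S_{\mathcal V})u_j$ and $-\tan\varphi_j\,(M-S_{\mathcal V})\hat u_j$, respectively. From (2.1), (3.1), Lemma 3.1 and $S_{\mathcal V}\hat u_j=0$ we obtain

$$\|U\|^2=\delta-d,\qquad \langle U,T\rangle=d,$$

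$$\|T\|^2=\sum_j(b_j+d_j)\tan^2\varphi_j=\sum_j\frac{b_jd_j}{t_j-b_j}\le\frac{zd}{1-z}.$$

Let $Z$ be the columnwise $A$-orthogonal projection of $U$ onto $\mathcal W$. Because $\mathcal V\subseteq\mathcal W$, condition (2.4) says $\|U-Z\|\le\gamma\|U\|$. Since $\langle U,T\rangle>0$, both $U$ and $Z$ are nonzero.

The $j$th column of $U+\omega T$ differs from $My_j$ by an element of $\mathcal V$. The last sum in (3.10) is therefore at most the squared distance from $U+\omega T$ to the line spanned by $Z$. Thus

$$\delta'\le\delta+\omega^2\big(d+\|T\|^2\big)-\frac{\langle Z,U+\omega T\rangle^2}{\|Z\|^2}.$$

Minimization over $\omega$ gives

$$\delta'\le\delta-\frac{\langle Z,U\rangle^2}{\langle Z,HZ\rangle},\qquad\text{where}\quad HX=X-\frac{\langle T,X\rangle}{d+\|T\|^2}\,T.$$

The operator $H$ is self-adjoint with spectrum in $[1-z,1]$. Its inverse is $H^{-1}X=X+\langle T,X\rangle T/d$, so $\langle U,H^{-1}U\rangle=\delta$.

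By Lemma A.1, $Z=GU$ for a self-adjoint operator $G$ with spectrum in $[1-\gamma,1+\gamma]$. The condition number of $\hat H=G^{1/2}HG^{1/2}$ is at most $1/\kappa$. With $X=G^{1/2}U$, Kantorovich's inequality yields

$$\frac{\delta-\delta'}\delta\ge\frac{\langle X,X\rangle^2}{\langle X,\hat HX\rangle\langle X,\hat H^{-1}X\rangle}\ge\frac{4\kappa}{(1+\kappa)^2}.$$

This is (3.9).

Now assume (2.3). For $0<c<\mu_n$, let $N=I-cA$ and $\hat A=AN^{-1}$, so that $\hat A^{-1}=M-cI$. The map $N^{1/2}$ is an isometry from the $A$-norm to the $\hat A$-norm, and it takes Ritz vectors to multiples of Ritz vectors. All reciprocal eigenvalues and Ritz values are lowered by $c$, so $\delta$ and $\delta'$ are unchanged. Since $v_j\in\mathcal V\subseteq\mathcal W$, the vectors $Mv_j$ and $Mv_j-cv_j$ have the same distance from $\mathcal V$ and the same distance from $\mathcal W$. Hence (2.3) is preserved. Apply (3.9) to $\hat A$ and let $c\to\mu_n$. $\square$

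With the smaller value of $z$, the factor in (3.9) tends to the vector factor of [8] as $\theta_s\to\lambda_s$. For $\lambda_{s+1}<\lambda_n$, it is shown there that this factor is attained in the limit by vectors in $\operatorname{span}\{x_s,x_{s+1},x_n\}$ whose Rayleigh quotients tend to $\lambda_s$. Adjoining $x_1,\dots,x_{s-1}$ shows that the limiting factor cannot be improved for blocks either.

## 4. AN EXAMPLE

We take the model problem of [7], the Dirichlet Laplacian on $[0,\pi]^2$, with $s=6$. We use the limiting eigenvalues $2,5,5,8,10,10,13,\dots$ for small mesh size, so that $g=3/130$. Table 1 lists the factors by which $\delta$ is guaranteed to decrease in one step, computed with $z=\theta_6/13$.

TABLE 1. Bounds for $\delta'/\delta$.

| Method | $\theta_6$ | $\gamma=0$ | $\gamma=0.2$ | $\gamma=0.8$ |
|---|---|---|---|---|
| CPINVIT, (3.4) | $11$ | 0.716 | 0.769 | 0.939 |
| CPINVIT, (3.4) | $\to10$ | 0.592 | 0.665 | 0.910 |
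| Steepest descent, (3.9) | $11$ | 0.538 | 0.663 | 0.934 |
| Steepest descent, (3.9) | $\to10$ | 0.391 | 0.538 | 0.903 |

If the square is stretched slightly into a rectangle, the double eigenvalues split. The estimates of [7] for $\theta_2\in(\lambda_2,\lambda_3)$ and $\theta_5\in(\lambda_5,\lambda_6)$ then have factors arbitrarily close to one. The entries of Table 1 change only slightly, and they hold whether or not the six columns share a preconditioner.

## 5. CONCLUSION

The monotonicity of the individual Ritz values in SPINVIT depends on the use of a common preconditioner. With one preconditioner per column, it is replaced by weak majorization of the reciprocal Ritz values. For $\delta<\lambda_s^{-1}-\lambda_{s+1}^{-1}$, the additional freedom does not change the worst case for their sum, which is that of a single vector. If the old subspace is kept in the trial space, then $\theta_s<\lambda_{s+1}$ suffices for linear convergence, with a factor tending to the sharp one for steepest descent. We have not determined the exact worst case for $\delta$ above the threshold.

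## APPENDIX A. TWO AUXILIARY LEMMATA

The first lemma is the Householder construction used in [6, 7].

**Lemma A.1.** *Let $x,y$ be vectors in a Euclidean space with $\|y\|\le\gamma\|x\|$. Then $y=Ex$ for some self-adjoint $E$ with $\|E\|\le\gamma$. If the space is $\mathbf R^n$ with the $A$-inner product and $\gamma<1$, then $E=I-B^{-1}A$ for a symmetric positive definite $B$.*

*Proof.* If $y=0$, take $E=0$. Otherwise take $\|y\|/\|x\|$ times the reflection which exchanges $x/\|x\|$ and $y/\|y\|$, or times the identity if these vectors coincide. In the $A$-inner product, $B^{-1}=(I-E)A^{-1}$ is symmetric positive definite. $\square$

The second lemma contains the two-dimensional part of the analysis.

**Lemma A.2.** *Let $a>b>0$, $0<\varphi<\pi/2$ and $\nu\ge1$. Put*

$$C=\operatorname{diag}(\sqrt a,\sqrt b),\qquad u=(\cos\varphi,\sin\varphi)^T,\qquad d=(a-b)\sin^2\varphi,\qquad t=\frac{ab}{b+d}.$$

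*There is a unique $q\in[t,a)$, depending continuously on $\nu$, such that*

$$\nu d=\Big(\nu-1+\frac bq\Big)(a-q).\tag{A.1}$$

*If $0\le S\le C^2$ and $\varepsilon=u^T(C^2-S)u$, then*

$$a-\operatorname{tr}S\le\nu(d+\varepsilon)-(\nu-1)(a-q).\tag{A.2}$$

*Equality holds for $S=Cyy^TC$, where $y$ is the unit vector in the direction of $(C^2+(\nu-1)qI)^{-1}Cu$.*

*Proof.* The right-hand side of (A.1) is strictly decreasing in $q\in(0,a]$ and vanishes at $q=a$. At $q=t$ it equals $(\nu-1)dt/b+d$, which is at least $\nu d$ because $t>b$. This gives existence, uniqueness and continuity.

The matrix $K=C(\nu uu^T-I)C$ has the trace $\nu(a-d)-a-b$ and the determinant $-(\nu-1)ab$. By (A.1), its eigenvalues are $(\nu-1)q\ge0$ and $-ab/q<0$. The eigenvalue equation shows that $y$ is an eigenvector for the first of them.

Write $S=CPC$ with $0\le P\le I$. Then

$$\nu u^TSu-\operatorname{tr}S=\operatorname{tr}(PK)\le(\nu-1)q,$$

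with equality for $P=yy^T$. Substituting $u^TSu=a-d-\varepsilon$ gives (A.2). $\square$
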